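# Sharp Convergence Rates for Seminorms Induced by the Discrete Modulus of Continuity

Claude

*Autonomous unpublished manuscript*

## Abstract

The discrete modulus of continuity (DMOC) estimates Lipschitz, Hölder and more general seminorms from samples. The error bound of Dölz, Multerer and Palma for this estimate depends on the separation distance of the sites, and for the Lipschitz constant it does not tend to zero. We replace it by a bound that involves only the fill distance, the weight and the modulus of continuity. On Euclidean convex bodies and $\ell^p$ balls of dimension $d\ge2$, the new bound is optimal up to a constant factor for every concave weight and every concave modulus. For Euclidean Lipschitz constants, its discretization term is quadratic in the fill distance, although no differentiability is assumed. We also analyze random sites and minibatches. For the Lipschitz constant these rates are sharp as well, and over classes defined by the modulus of continuity no adaptive algorithm has a better rate than the DMOC on uniform random sites.

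## 1 Introduction

The largest difference quotient over a sample is a classical estimate of a Lipschitz constant [Strongin, 1973]. Its distribution has been studied by extreme value methods [Wood and Zhang, 1996] and through the probability that a random pair exceeds a given slope [Malherbe and Vayatis, 2017]. For functions with bounded second derivatives, explicit rates are known for estimators based on cell averages [Bubeck et al., 2011] or least squares [Huang et al., 2023]. These rates do not cover ReLU networks or maps into metric spaces.

Dölz and Multerer [2025] treat general seminorms $|f|_\rho=\sup_{t>0}\nu_\rho(f,t)$, where $\nu_\rho(f,t)=\omega(f,t)/\rho(t)$ and $\omega(f,\cdot)$ is the modulus of continuity (MOC). They prove consistency of the discrete seminorm $|f_N|_{\rho,N}$. To our knowledge, the best rate in this generality is [Dölz et al., 2026, Theorem 2.4]. For an $r/2$-net with separation distance $q_N$, it reads
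$$|f|_\rho-|f_N|_{\rho,N}\le\omega\big(\nu_\rho(f,\cdot),2r\big)+4\rho(q_N)^{-1}\omega(f,r).\tag{1}$$

This bound has two shortcomings. First, adding a site close to an existing one worsens it, although the error cannot increase. Second, for $\rho(t)=t$ its last term is at least $4\omega(f,r)/r$, which tends to four times the Lipschitz constant. It thus gives no rate in the case most relevant to robustness. We contribute the following.

**An optimal bound on nets:** We remove the separation distance for all nondecreasing weights. For concave weights we prove a finer bound, with a matching lower bound for each prescribed concave MOC. For a map from a Euclidean convex body into any metric space, with Lipschitz constant $L$, the error is at most an absolute constant times
$$\inf_{t>0}\Big[L-\frac{\omega(f,t)}t+L\frac{r^2}{t^2}\Big].$$

**Random sites and minibatches:** The same expression governs independent sites, with its exponent multiplied by $d/(d-1)$. Batches of size $C$ on $N$ sites have the same guarantee as the exact algorithm on $\sqrt{NC}$ sites.

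**Optimality among all algorithms:** For Lipschitz constants and classes defined by the MOC, no method using $N$ function values has a better rate.

Several tools come from other settings. The rigidity of a Lipschitz function along a segment of maximal slope is familiar from optimal transport [Evans and Gangbo, 1999]. Quadratic detour estimates and thin tubes are used to analyze graph distances [Arias-Castro and Le Gouic, 2019, Arias-Castro et al., 2020, Díaz et al., 2016]. Our extremal functions use the extension formula of McShane [1934].

Section 2 states the results and Section 3 evaluates them on examples. The longer proofs are in Appendix A.

## 2 Methodology

### 2.1 Modulus of continuity

Let $(D,d_X)$ be a compact geodesic metric space of diameter $T>0$, with closed balls $B_r(x)\subset D$. Let $f$ be a continuous nonconstant map from $D$ to a metric space $(Y,d_Y)$. Its MOC
$$\omega(t)=\omega(f,t):=\max\{d_Y(f(x),f(y)):d_X(x,y)\le t\}$$
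is nondecreasing and subadditive. A *weight* is a nondecreasing function $\rho\colon[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$. We assume throughout that $M:=|f|_\rho<\infty$.

In the *$\ell^p$ setting*, $D\subset\mathbb R^d$ is a convex body, that is, compact and convex with nonempty interior. The metric is then induced by $\|\cdot\|=\|\cdot\|_p$ with $1\le p\le\infty$, and $|A|$ denotes volume. We put
$$\kappa:=\min\{p,2\},\qquad K:=\max\{4,p-1\}\qquad\text{if }p<\infty.$$
For $p=\infty$, and for all other geodesic metrics, we put $\kappa:=1$ and $K:=4$.

For a concave weight, let $\lambda_t:=M\rho'(t)$, where $\rho'$ is the right derivative. For $t>0$ and $u\ge0$, concavity gives
$$M\rho(u)\le M\rho(t)+\lambda_t(u-t),\qquad 0\le\lambda_tt\le M\rho(t).\tag{2}$$
Define the nonnegative quantities
$$G(t):=M\rho(t)-\omega(t),\qquad H_t(a):=\max_{0\le s\le a}\big(\omega(s)-\lambda_ts\big).$$
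For $\gamma\ge1$ and $h>0$, with $\inf\emptyset=\infty$, our rates are expressed by
$$\Phi_\gamma(h):=\min\bigg\{M,\ \inf_{h\le a\le t\le T}\frac{G(t)+H_t(a)+\lambda_t\,a\,(h/a)^\gamma}{\rho(t)}\bigg\}.\tag{3}$$
This function is nondecreasing in $h$ and depends on $f$ only through $\omega$. The term $G(t)$ is the loss from using an extremal pair of points at scale $t$. The term $H_t(a)$ is the loss from moving both points inwards by at most $a$. The last term is the loss from leaving the segment between them to reach data sites.

For $\rho(t)=t$ we have $M=\lambda_t=L$ and $H_t=0$, so that
$$\Phi_\gamma(h)=\min\Big\{L,\ \inf_{h\le t\le T}\Big[L-\frac{\omega(t)}t+L\Big(\frac ht\Big)^\gamma\Big]\Big\}.\tag{4}$$

### 2.2 Discrete modulus of continuity

Let $X_N=\{x_1,\dots,x_N\}\subset D$ with $N\ge2$. The DMOC $\omega_N$ is the MOC of the restriction of $f$ to $X_N$. The discrete seminorm is the maximum of $\omega_N(t)/\rho(t)$ over the nonzero distances $t$ between sites. Since $\rho$ is nondecreasing,
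$$|f_N|_{\rho,N}=\max_{z,z'\in X_N}Q(z,z'),\qquad Q(z,z'):=\frac{d_Y(f(z),f(z'))}{\rho(d_X(z,z'))},$$
with $Q(z,z):=0$. The error is $E_N:=M-|f_N|_{\rho,N}\in[0,M]$.

The set $X_N$ is an *$r/2$-net* if the balls $B_{r/2}(x_i)$ cover $D$. As $D$ is connected, two of these balls meet, so the separation distance satisfies $q_N\le r$. The following elementary estimate therefore implies (1).

**Proposition 2.1.** *For every weight and every $r/2$-net,*
$$E_N\le\inf_{t>0}\Big[M-\nu_\rho(f,t)+\frac{2\omega(r)}{\rho(t)}\Big]\le\omega\big(\nu_\rho(f,\cdot),r\big)+\frac{2\omega(r)}{\rho(r)}.$$

*Proof.* We claim that $\omega_N(t)\ge\omega(t)-2\omega(r)$. Let $x,y$ attain $\omega(t)$. If $d_X(x,y)\le r$, the claim is trivial. Otherwise, take the two points of a shortest path from $x$ to $y$ at distance $r/2$ from its ends, and take sites $z,z'$ within $r/2$ of them. Then $d_X(z,z')\le t$, while $d_X(x,z)$ and $d_X(y,z')$ are at most $r$. This proves the claim.

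Since $|f_N|_{\rho,N}\ge\omega_N(t)/\rho(t)$, the first inequality follows. For the second, choose $t=\max\{s,r\}$ along a sequence of values $s$ with $\nu_\rho(f,s)\to M$. □

Our main result consists of the next two theorems.

**Theorem 2.2.** *For every concave weight and every $r/2$-net,*
$$E_N\le K\,\Phi_\kappa(4r)\le32K\,\Phi_\kappa(r).$$

The constants do not depend on the dimension, and $\omega$ need not be concave. For the lower bounds we use the following assumption.

**(A)** We are in the $\ell^p$ setting with $d\ge2$, and either $p=2$ or $D$ is a ball. The weight $\rho$ is concave. The function $\omega\not\equiv0$ is prescribed on $[0,T]$. It is continuous, nondecreasing and concave, with $\omega(0)=0$ and $M:=\sup_{0<t\le T}\omega(t)/\rho(t)<\infty$.

**Theorem 2.3.** *Assume (A). For every $0<r<T$ there are an $r/2$-net with $q_N\ge r/4$ and a function $f\colon D\to\mathbb R$ with $\omega(f,\cdot)=\omega$ on $[0,T]$ such that*
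$$E_N\ge c\,\Phi_\kappa(r).$$
*The constant $c>0$ depends only on $D$ and $p$.*

Thus, under (A), $\Phi_\kappa(r)$ is the best possible bound in terms of $\omega$, $\rho$ and $r$, up to a factor independent of all three. This remains true for quasi-uniform nets.

### 2.3 Minibatch computation on random sites

The minibatch algorithm [Dölz et al., 2026, Algorithm 2] forms $\lfloor N/C\rfloor$ disjoint batches of $C$ consecutive sites, where $2\le C\le N$. Evaluated at all occurring distances, its seminorm is the maximum of $Q$ over pairs that share a batch. Let $E_{N,C}$ be $M$ minus this maximum, so that $E_{N,N}=E_N$. In this subsection we work in the $\ell^p$ setting with $d\ge2$ and put
$$\kappa^*:=\frac{\kappa d}{d-1}\le4.$$

**Theorem 2.4.** *Let $\rho$ be concave and let the sites be independent with law $P$.*

*(i) Suppose $P(A)\ge c_0|A|/|D|$ for some $c_0>0$ and all Borel sets $A\subset D$. For each $f$ and each $\tau\ge1$, with probability at least $1-e^{-\tau}$,*
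$$E_{N,C}\le K\,\Phi_{\kappa^*}(h),\qquad h:=8T\Big(\frac{96\,\tau}{c_0\sqrt{NC}}\Big)^{1/d}.$$

*(ii) Assume (A) and let $P$ have a bounded density. For each $N$ there is $f\colon D\to\mathbb R$ with MOC $\omega$ such that, with probability at least $1/2$,*
$$E_N\ge c\,\Phi_{\kappa^*}\big((N\log N)^{-1/d}\big).$$

*(iii) If in (ii) we have $\rho(t)=t$, then for each $N$ and $C$ there is such an $f$ for which, with probability at least $1/2$,*
$$E_{N,C}\ge c\,\Phi_{\kappa^*}\big((NC)^{-1/(2d)}\big).$$

*The constant $c>0$ depends only on $D$, $p$ and the upper bound for the density.*

Finally, we compare the DMOC with arbitrary estimators of the Lipschitz constant $L(f)$. Let $D$ contain a ball of $\mathbb R^d$ of radius $2t_0$, and let $\delta\colon(0,t_0]\to[0,\infty)$ be nondecreasing. Let $\mathcal F_\delta$ consist of all $f\colon D\to\mathbb R$ with
$$L(f)\le1,\qquad L(f)-\omega(f,t)/t\le\delta(t)\quad(0<t\le t_0).$$
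Set
$$\Psi_N:=\min\Big\{1,\ \inf_{0<t\le t_0}\big[\delta(t)+(Nt^d)^{-\kappa/(d-1)}\big]\Big\}.$$

**Theorem 2.5.** *Let $\rho(t)=t$. There are $c,c'>0$, depending only on $D$, $p$ and $t_0$, with the following properties.*

*(i) For independent uniform sites, each $f\in\mathcal F_\delta$ and each $\tau\ge1$, we have $E_N\le c'\tau^{\kappa/(d-1)}\Psi_N$ with probability at least $1-e^{-\tau}$.*

*(ii) Let $\widehat L$ be the output of any algorithm, possibly adaptive and randomized, that uses $N$ function values. Then some $f\in\mathcal F_\delta$ satisfies $|\widehat L-L(f)|\ge c\Psi_N$ with probability at least $1/3$.*

## 3 Examples

Throughout this section, $D$ is a Euclidean convex body.

### 3.1 Hölder seminorms

Let $T=1$, $\omega(t)=t^\alpha$ on $[0,1]$ and $\rho(t)=t^\beta$, where $0<\beta\le\alpha\le1$. For $\beta<\alpha$ and $D=[0,1]$, Dölz et al. [2026] deduce from (1) the rate $O(r^{\alpha-\beta})$ on quasi-uniform nets. Proposition 2.1 with $t=1$ gives $E_N\le2r^\alpha$ on every net, including the case $\beta=\alpha$.

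The inner scale $a$ in (3) describes the transition from first to second order. For $\alpha=1$, $\beta=1-\eta$, $0\le\eta\le1/2$ and $r\le1$, we have, with absolute constants,
$$\Phi_2(r)\asymp r\sqrt\eta+r^2.$$
For the upper bound, take $t=1$ and $a=\min\{1,r/\sqrt\eta\}$. For the lower bound, the last term of the quotient in (3) is at least $r^2/(2a)$. The other two contribute at least a constant times $\eta a$. Indeed, $G(t)/\rho(t)\ge1-2^{-\eta}$ for $t\le1/2$, and $H_t(a)\ge(1-(1-\eta)2^\eta)a$ for $t\ge1/2$.

### 3.2 Lipschitz constants

Let $f$ take values in a finite-dimensional normed space. If $f$ is continuous and affine on finitely many polyhedral pieces, as a ReLU network is, then $L$ is the largest operator norm of its derivative on a full-dimensional piece. Hence $\omega(t)=Lt$ for all sufficiently small $t$.

If $f\in C^{1,\alpha}(D)$, then $L-\omega(t)/t=O(t^\alpha)$. To see this, take a point where the derivative has norm $L$. By convexity, $D$ contains a ball of radius $t$ within distance $O(t)$ of that point. Integrate along a radius of this ball in the maximizing direction.

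Inserting these facts into (4) gives Table 1. In both cases, (1) gives no convergence.

Table 1: Order of the error for the Lipschitz constant. The last two columns hold in probability, for $d\ge2$.

| $L-\omega(t)/t$ | Proposition 2.1 | Theorem 2.2 | random sites | minibatches |
|---|---|---|---|---|
| $0$ near $t=0$ | $r$ | $r^2$ | $N^{-2/(d-1)}$ | $(NC)^{-1/(d-1)}$ |
| $O(t^\alpha)$ | $r^{\alpha/(1+\alpha)}$ | $r^{2\alpha/(2+\alpha)}$ | $N^{-2\alpha/(2d+\alpha(d-1))}$ | $(NC)^{-\alpha/(2d+\alpha(d-1))}$ |

For $d\ge2$, the last three columns are optimal under the condition in the first. This follows from Theorems 2.3 and 2.4(iii), applied to $\omega(t)=t$ and to $\omega(t)=t-bt^{1+\alpha}$ with small $b>0$.

## 4 Conclusion

The separation distance is not needed to control the discrete seminorm. Under (A), the worst-case error on nets is of exact order $\Phi_\kappa(r)$. Random sampling improves the exponent from $\kappa$ to $\kappa d/(d-1)$, and minibatching replaces $N$ by $\sqrt{NC}$.

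Two limitations remain. First, the lower bounds concern the worst function with a given MOC or in $\mathcal F_\delta$, and this function depends on $r$ or $N$. Individual functions may converge faster, and smoother classes may admit better estimators, as in Huang et al. [2023]. Second, for random sites and nonlinear weights our bounds differ by a logarithm when $C=N$, and we do not prove optimality for smaller batches.

# Appendices

## A Technical Proofs

### A.1 Upper bounds

**Lemma A.1.** *For $\theta\ge1$ we have $\Phi_\gamma(\theta h)\le2\theta^\gamma\Phi_\gamma(h)$.*

*Proof.* With $n=\lceil\theta\rceil\le2\theta$, subadditivity gives $\omega(s)-\lambda_ts\le n(\omega(s/n)-\lambda_ts/n)$. Hence $H_t(\theta a)\le2\theta H_t(a)$. Fix $h\le a\le t\le T$, and let $J$ be the corresponding quotient in (3). It suffices to show $\Phi_\gamma(\theta h)\le2\theta^\gamma J$.

If $t\ge\theta h$, use the pair $(a',t)$ with $a'=\max\{a,\theta h\}\le\theta a$. Since $a'(\theta h/a')^\gamma\le\theta^\gamma a(h/a)^\gamma$, its quotient is at most $2\theta^\gamma J$.

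If $t<\theta h$, then $t\le\theta a$ and $t\le\theta h\le a(\theta h/a)^\gamma$. Therefore $M\rho(t)\le G(t)+H_t(t)+\lambda_tt\le2\theta^\gamma J\rho(t)$, and we conclude with $\Phi_\gamma(\theta h)\le M$. □

**Lemma A.2.** *Let $\rho$ be concave and $0<w\le a\le t\le T$. There are closed sets $U,U'\subset D$, each containing a ball of $D$ of radius $w/8$, such that*
$$M-Q(z,z')\le K\,\frac{G(t)+H_t(a)+\lambda_ta(w/a)^\kappa}{\rho(t)}\qquad(z\in U,\ z'\in U').$$
*In the $\ell^p$ setting, both sets have volume at least $\frac14aw^{d-1}(8T)^{-d}|D|$.*

*Proof.* Let $x,y$ attain $\omega(t)$, and put $\ell=d_X(x,y)\le t$. Write $s=d_X(x,z)$, $u=d_X(z,z')$ and $s'=d_X(z',y)$. We first construct $U,U'$ such that
$$s,s'\le\frac a4,\qquad s+u+s'\le t+\zeta,\qquad\text{where }\zeta:=\frac K2\,a\Big(\frac wa\Big)^\kappa.\tag{5}$$

If $\ell\le t/2$, take $U=B_{a/8}(x)$ and $U'=B_{a/8}(y)$. Then $s+u+s'\le\ell+a/2\le t$.

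If $\ell>t/2$, join $x$ and $y$ by a shortest path, which we take to be the segment in the $\ell^p$ setting. Let $x_b$ and $y_b$ be its points at distance $b$ from $x$ and $y$, respectively. Set
$$U=\bigcup_{a/16\le b\le a/8}B_{w/8}(x_b),\qquad U'=\bigcup_{a/16\le b\le a/8}B_{w/8}(y_b).$$
The triangle inequality gives $s,s'\le a/4$ and $s+u+s'\le\ell+w/2$. This proves (5) when $\kappa=1$.

For $1<p<\infty$, put $v=(y-x)/\ell$ and let $j$ be the derivative of the norm at $v$. We use the standard smoothness inequality
$$\|bv+\xi\|\le b+j(\xi)+\frac K2\,b\,(\|\xi\|/b)^\kappa\qquad(b>0,\ \xi\in\mathbb R^d).\tag{6}$$
By homogeneity it suffices to check $b=1$. For $p\le2$, the derivative of $|\cdot|^p$ is $(p-1)$-Hölder with constant $2p$, so $\|v+\xi\|^p\le1+pj(\xi)+2\|\xi\|^p$. For $p\ge2$, Hölder's inequality bounds the second derivative of $\|\cdot\|^2$ in direction $\xi$ by $2(p-1)\|\xi\|^2$, so $\|v+\xi\|^2\le1+2j(\xi)+(p-1)\|\xi\|^2$. In both cases (6) follows from $A\le1+(A^\kappa-1)/\kappa$ for $A\ge0$.

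Write $z=x_b+\xi$ and $z'=y_{b'}+\xi'$ with $\|\xi\|,\|\xi'\|\le w/8$, and let $m=\ell-b-b'\ge a/4$. Apply (6) to
$$z-x=bv+\xi,\qquad z'-z=mv+\xi'-\xi,\qquad y-z'=b'v-\xi'.$$
The linear terms cancel in the sum. Since $b,b'\ge a/16$ and $\kappa\le2$, each of the three remainders is at most $\zeta/4$. This proves (5).

Now put $\Delta=d_Y(f(z),f(z'))$ and $\Theta=G(t)+2H_t(a)+\lambda_t\zeta$. From $\Delta\ge\omega(t)-\omega(s)-\omega(s')$ we obtain
$$\Delta+\Theta\ge M\rho(t)+\lambda_t(\zeta-s-s').$$
By (5), $\zeta-s-s'$ is at least $u-t$ and also at least $-t/2$. Thus (2) gives both $\Delta+\Theta\ge M\rho(u)$ and $\Delta+\Theta\ge M\rho(t)/2$. Consequently,
$$Q(z,z')\ge\frac{M\Delta}{\Delta+\Theta}=M-\frac{M\Theta}{\Delta+\Theta}\ge M-\frac{2\Theta}{\rho(t)}.$$
As $K\ge4$, this is the asserted inequality.

For the volumes, shrink $D$ towards a point $q\in D$ to see that $|B_\varrho(q)|\ge(\varrho/T)^d|D|$ for $\varrho\le T$. This settles the case $\ell\le t/2$. In the other case, values of $b$ spaced $w/4$ apart give at least $a/(4w)$ balls of radius $w/8$ that overlap only in null sets. □

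**Proof of Theorem 2.2.** Apply Lemma A.2 with $w=4r\le a\le t\le T$. The net meets every ball of radius $r/2$, so it meets both $U$ and $U'$. Taking the infimum and using $E_N\le M$ gives the first inequality. The second follows from Lemma A.1. □

**Proof of Theorem 2.4(i).** If $\Phi_{\kappa^*}(h)=M$, there is nothing to prove. Otherwise fix $h\le a\le t\le T$ and apply Lemma A.2 with $w=a(h/a)^{d/(d-1)}$. Then $(w/a)^\kappa=(h/a)^{\kappa^*}$ and $aw^{d-1}=h^d$. Hence $P(U)$ and $P(U')$ are at least $24\tau/\sqrt{NC}$.

Each batch contains two disjoint groups of $\lfloor C/2\rfloor\ge C/3$ sites. Put $\mu=8\tau\sqrt{C/N}$. With probability at least $(1-e^{-\mu})^2$, the first group meets $U$ and the second meets $U'$. A batch therefore fails with probability at most
$$e^{-\mu}(2-e^{-\mu})\le e^{-\mu}(1+\mu)\le\exp\Big(-\frac{\mu^2}{2(1+\mu)}\Big)\le\exp\Big(-\frac{\min\{\mu,\mu^2\}}4\Big).$$
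There are $n\ge N/(2C)$ independent batches, and $n\min\{\mu,\mu^2\}\ge4\tau$. So all of them fail with probability at most $e^{-\tau}$. Passing to the limit along a minimizing sequence in (3) finishes the proof. □

### A.2 Lower bounds

We fix a unit vector $v$ and a linear functional $j$ with $\|j\|=j(v)=1$ such that, for some $c_1=c_1(d,p)\in(0,1]$ and all $z\ne0$,
$$\chi(z):=\|z\|-j(z)\ge c_1\|z\|\Big(\frac{\operatorname{dist}(z,\mathbb Rv)}{\|z\|}\Big)^\kappa.\tag{7}$$
Such a choice exists for every $p$.

- For $p\le2$, take $v=(1,0,\dots,0)$ and $j(z)=z_1$, and use $(1-b^p)^{1/p}\le1-b^p/p$.
- For $2<p<\infty$, take $v=d^{-1/p}(1,\dots,1)$ and $j(z)=d^{1/p-1}\sum_iz_i$. Hölder's inequality gives $\chi(z)\ge d^{1/p-1/2}(\|z\|_2-d^{-1/2}\sum_iz_i)$. Now use the Euclidean case, rotated, and equivalence of norms.
- For $p=\infty$, take $v=(1,\dots,1)$ and $j(z)=d^{-1}\sum_iz_i$. Then $\chi(z)\ge(\max_iz_i-\min_iz_i)/d=2\operatorname{dist}(z,\mathbb Rv)/d$.

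Under (A), we translate $D$, and rotate it if $p=2$, so that it contains the segment $[0,Tv]$. We extend $\omega$ by $\omega(T)$ beyond $T$. The next lemma constructs a function with MOC $\omega$ whose largest quotients cannot be seen away from this segment.

**Lemma A.3.** *Assume (A), let $1\le\gamma\le4$ and $h>0$, and put*
$$S_\gamma(h):=\{z\in D:\ \|z\|\ge h,\ \chi(z)\ge\|z\|(h/\|z\|)^\gamma\}.$$
*There is $f\colon D\to\mathbb R$ with MOC $\omega$ such that $Q(z,z')\le M-\Phi_\gamma(h)/12$ for all $z,z'\in S_\gamma(h)$.*

*Proof.* Write $S=S_\gamma(h)$, $\sigma=M\rho$ and $\varepsilon=\Phi_\gamma(h)/(12M)\le1/12$. If $S$ is empty, take $f(x)=\omega(\|x\|)$. Otherwise, we first show that
$$\omega(\|z\|)+(1-\varepsilon)\sigma(\|tv-z\|)\ge\omega(t)\qquad(z\in S,\ 0\le t\le T).\tag{8}$$

Suppose that (8) fails for some $z$ and $t$. Put $s=\|z\|$, $\eta=s(h/s)^\gamma\le s$ and $u=t-s+\eta$. Then $s<t$ and $0<u\le t$. Moreover, $\|tv-z\|\ge t-j(z)\ge u$. Hence
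$$\omega(t)-\omega(s)>(1-\varepsilon)\sigma(u).\tag{9}$$

*Case 1: $s\le u/2$.* Subadditivity gives $\omega(u)\ge\omega(t-s)\ge\omega(t)-\omega(s)$, so $G(u)<\varepsilon\sigma(u)$. By (2), $\omega(t)\le\sigma(u)+\lambda_u(s-\eta)$. Together with (9), this yields
$$\omega(s)-\lambda_us+\lambda_u\eta<\varepsilon\sigma(u).$$
The function $\psi(y)=\omega(y)-\lambda_uy+G(u)$ is concave. It is nonnegative at $0$ and, by (2), at $u$. For $0\le y\le s$ we thus have $\psi(s)\ge\frac{u-s}{u-y}\psi(y)\ge\psi(y)/2$. Therefore
$$G(u)+H_u(s)+\lambda_u\eta\le2\psi(s)+2\lambda_u\eta<4\varepsilon\sigma(u).$$
The pair $(s,u)$ is admissible in (3), so $\Phi_\gamma(h)<4\varepsilon M$.

*Case 2: $s>u/2$.* Let $m=(\omega(t)-\omega(s))/(t-s)>0$. Concavity gives $\sigma(y)\ge\omega(y)\ge my$ on $[0,t]$, and (9) reads
$$m(u-\eta)>(1-\varepsilon)\sigma(u).$$
It follows that $\eta<\varepsilon u<2\varepsilon s$. Hence $t-u=s-\eta>u/4$, so $y:=4t/5$ exceeds $u$. Since $\sigma(y)/y\le\sigma(u)/u$, we get $my>(1-\varepsilon)\sigma(y)$, and thus $G(y)<\varepsilon\sigma(y)$. By (2),
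$$\lambda_yy\ge4\big(\sigma(t)-\sigma(y)\big)\ge5my-4\sigma(y)>(1-5\varepsilon)\sigma(y).$$
Using (2) again, $H_y(y)\le\sigma(y)-\lambda_yy<5\varepsilon\sigma(y)$. Finally, $y>4s/5$ implies
$$(h/y)^\gamma\le(5/4)^4\eta/s<5\varepsilon<1.$$
The pair $(y,y)$ is therefore admissible in (3), and $\Phi_\gamma(h)<11\varepsilon M$.

Both cases contradict the definition of $\varepsilon$, which proves (8).

Now let $k=\min\{\omega,(1-\varepsilon)\sigma\}$. This function is nondecreasing, concave and zero at $0$, hence subadditive. Define
$$g(x)=\inf_{z\in S}\big[\omega(\|z\|)+k(\|x-z\|)\big],\qquad f(x)=\min\{\omega(\|x\|),g(x)\}.$$
Then $|g(x)-g(x')|\le k(\|x-x'\|)$, and so $\omega(f,\cdot)\le\omega$. By (8) and the subadditivity of $\omega$, we have $g(tv)\ge\omega(t)$. Thus $f(tv)=\omega(t)$ on $[0,T]$, which gives $\omega(f,\cdot)=\omega$. On $S$ we have $f=g$, and therefore $Q\le(1-\varepsilon)M$ on $S\times S$. □

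**Proof of Theorem 2.3.** Let $R$ be the inradius of $D$. Put $w=Rr/(4T)$ and $D_w=\{z\in D:\operatorname{dist}(z,\mathbb Rv)\ge w\}$.

Shrinking an inscribed ball towards $x\in D$ shows that $B_{r/4}(x)$ contains a ball of $\mathbb R^d$ of radius $w$. As $d\ge2$, there is a functional of norm one that vanishes at $v$. Its range on that ball is an interval of length $2w$, so the ball meets $D_w$. Consequently, a maximal $r/4$-separated subset of $D_w$ is an $r/2$-net for $D$. It has at least two points because $r<T$.

By (7), $D_w\subset S_\kappa(c_1w)$. Lemma A.3 provides $f$ with $E_N\ge\Phi_\kappa(c_1w)/12$, and Lemma A.1 concludes the proof. □

In the remaining proofs, $\lesssim$ hides constants with the dependencies stated in the theorems. The set
$$Z(a,w):=\{z\in\mathbb R^d:\|z\|\le a,\ \operatorname{dist}(z,\mathbb Rv)\le w\}$$
is closed, convex and symmetric, with $|Z(a,w)|\lesssim aw^{d-1}$. Put $W(t,\varepsilon):=Z(t,t(4\varepsilon/c_1)^{1/\kappa})$. By (7),
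$$\{z:\|z\|\le t,\ \chi(z)\le4\varepsilon t\}\subset W(t,\varepsilon),\qquad|W(t,\varepsilon)|\lesssim(\varepsilon t^{\kappa^*})^{d/\kappa^*}.\tag{10}$$

**Proof of Theorem 2.4(ii).** Let $a\ge h$. By (7), a point $z\in D\setminus S_{\kappa^*}(h)$ with $a\le\|z\|\le2a$ satisfies $\operatorname{dist}(z,\mathbb Rv)\lesssim a(h/a)^{d/(d-1)}$. These points occupy a volume $\lesssim h^d$, as do those with $\|z\|<h$. Summing over dyadic $a$ gives
$$P\big(D\setminus S_{\kappa^*}(h)\big)\lesssim h^d\log(2+T/h).$$
Choose $h=\theta(N\log N)^{-1/d}$ with $\theta\in(0,1)$. The probability that some site lies outside $S_{\kappa^*}(h)$ is then $\lesssim\theta^d(1+\log(1/\theta))$. For a small constant $\theta$ it is at most $1/2$. Apply Lemmas A.3 and A.1. □

**Proof of Theorem 2.4(iii).** By scaling, assume $M=1$. Put $h=(NC)^{-1/(2d)}$, $\Phi=\Phi_{\kappa^*}(h)\in(0,1]$ and $\varepsilon=\theta\Phi$, where $0<\theta\le1/2$. Let $t_1>0$ be the largest $t\le T$ with $\omega(t)\ge(1-\varepsilon)t$.

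We have $(h/t_1)^{\kappa^*}\ge\Phi/2$. This is trivial if $t_1<h$ and follows from (4) otherwise. By (10), the set $W=W(t_1,\varepsilon)$ satisfies $|W|\lesssim\theta^{d/\kappa^*}h^d$.

Let $k(t)=\min\{\omega(t),(1-\varepsilon)t\}$ and $j_+=\max\{j,0\}$. Define $f=\min\{f_1,f_2\}$, where
$$f_1(x)=\omega(\|x\|),\qquad f_2(x)=\varepsilon t_1+k(j_+(x)).$$
Both functions have MOC at most $\omega$. Moreover, $\varepsilon t_1+k(t)\ge\omega(t)$ on $[0,T]$: use $\omega(t)\le t$ for $t\le t_1$, and $k(t)=\omega(t)$ for $t>t_1$. Thus $f(tv)=\omega(t)$, and $f$ has MOC $\omega$.

The function $f_2$ is $(1-\varepsilon)$-Lipschitz. By concavity, so is $f_1$ near any point with $\|x\|>t_1$. If $\|x\|\le t_1$ and $x\notin W$, then $\|x\|-j_+(x)\ge\chi(x)/2>2\varepsilon t_1$. Hence
$$f_1(x)\ge(1-\varepsilon)\|x\|>(1-\varepsilon)j_+(x)+\varepsilon t_1\ge f_2(x),$$
and $f=f_2$ near $x$. So $f$ is $1$-Lipschitz on $D$ and locally $(1-\varepsilon)$-Lipschitz on $D\setminus W$.

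If $Q(z,z')>1-\varepsilon/2$, more than half of the segment $[z,z']$ must therefore lie in $W$. Since $W$ is convex and symmetric, this forces $z,z'\in3W$. At most $NC$ pairs share a batch. The probability that one of them lies in $3W\times3W$ is
$$\lesssim NC\,|W|^2\lesssim\theta^{2d/\kappa^*}.$$
For a small constant $\theta$, we obtain $E_{N,C}\ge\varepsilon/2$ with probability at least $1/2$. □

**Proof of Theorem 2.5.** Put $h=N^{-1/d}$, so that $(Nt^d)^{-\kappa/(d-1)}=(h/t)^{\kappa^*}$. For nonconstant $f\in\mathcal F_\delta$, formula (4) gives $\Phi_{\kappa^*}(h)\le\Psi_N$. Part (i) follows from Theorem 2.4(i) and Lemma A.1, and it is trivial for constant $f$.

For (ii), let $\varepsilon=\theta\Psi_N$ with $0<\theta\le1/2$, and put $t_1=\min\{t_0,h(2/\Psi_N)^{1/\kappa^*}\}$. If $t_1<t_0$, the definition of $\Psi_N$ gives $\delta(t_1)\ge\Psi_N/2\ge\varepsilon$. Let $V$ be the ball of radius $t_0$ concentric with the given ball of radius $2t_0$. For $\xi\in V$, define
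$$g=(1-\varepsilon)j,\qquad f_\xi(x)=\min\{g(x),\ g(\xi)-\varepsilon t_1+\|x-\xi\|\}.$$
Then $g\in\mathcal F_\delta$ and $L(g)=1-\varepsilon$. The function $f_\xi$ is $1$-Lipschitz, and for $0\le t\le t_0$,
$$f_\xi(\xi+tv)-f_\xi(\xi)=\min\{t,(1-\varepsilon)t+\varepsilon t_1\}.$$
Hence $L(f_\xi)=1$. The difference $1-\omega(f_\xi,t)/t$ vanishes for $t\le t_1$ and is at most $\varepsilon\le\delta(t)$ for $t_1<t\le t_0$. Thus $f_\xi\in\mathcal F_\delta$.

If $f_\xi(x)\ne g(x)$, then
$$\varepsilon\|x-\xi\|+(1-\varepsilon)\chi(x-\xi)<\varepsilon t_1.$$
By (10), $x-\xi$ then lies in $W(t_1,\varepsilon)$, whose volume is $\lesssim\theta^{d/\kappa^*}/N$.

Draw $\xi$ uniformly from $V$, independently of the algorithm's randomness. For a small constant $\theta$, with probability at least $2/3$, the functions $f_\xi$ and $g$ agree at all $N$ points queried on input $g$. On this event the two runs with the same randomness have the same output, so one of the two errors is at least $\varepsilon/2$. Hence either $g$ or some $f_\xi$ causes an error of at least $\varepsilon/2$ with probability at least $1/3$. □
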